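# Distributed Non-Convex Optimization in Fixed Dimension: Optimal Communication Load and the Trade-off Between Bandwidth and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two workers hold $L$-smooth functions on $\mathbb R^d$ and seek an $\varepsilon$-stationary point of their average, whose initial gap is at most $\Delta$. Let $T=L\Delta/\varepsilon^2$. We prove that $\Theta(dT)$ bits of communication are necessary and sufficient **in every dimension above an absolute constant, however small $\varepsilon$ is**. The lower bound covers all interactive protocols, with shared randomness and unlimited local computation. We also bound the number of rounds when each message has at most $B$ bits. It is $\Theta(dT/B)$ for $B\le d$ and $\Theta(T)$ for $d\le B\le 2^d$. Longer messages save a factor $B^{\Theta(1/d)}$, until only a constant number of rounds remains. The proof splits a multi-scale valley between two smooth functions, so that neither worker can locate its end alone. A direct-sum argument then adds up the communication over all scales, with only a constant total loss.

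## 1. Introduction

Large models are trained by worker nodes that each hold part of the data, and the speed of training often depends on how much the workers must tell each other. Three resources compete.

**1- Communication load.** A gradient has $d$ coordinates. Quantization and sparsification shorten the messages. The hybrid-order method of Omidvar, Maddah-Ali and Mahdavi (2020) goes furthest: in most iterations, each worker sends one finite difference along a direction generated from a shared seed.

**2- Communication rounds.** Every exchange has a latency. Model averaging methods therefore take several local steps between exchanges.

**3- Local computation.** A worker that studies its own loss more thoroughly might be able to send fewer or shorter messages.

The question behind these methods is how little communication a given accuracy requires. The guarantee of Omidvar et al. applies once the number of iterations exceeds a threshold quadratic in $d$, for a fixed batch size and number of workers. It thus concerns a fixed model trained to increasing accuracy. Standard lower bounds for distributed non-convex optimization do not reach this regime, because they use a new coordinate for every gradient step.

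### 1.1 Main Contributions

We answer the question for data divided arbitrarily between two workers.

- We prove that the optimal communication load is $\Theta(dL\Delta/\varepsilon^2)$ bits for every $d\ge10^4$ and all sufficiently small $\varepsilon$. The constants are absolute, and there are no logarithmic factors.
- We determine the optimal number of rounds up to a constant factor for all message sizes up to $2^d$ bits. For longer messages, we determine it up to a constant in an exponent.
- We develop a way to share a smooth function between two workers at unboundedly many scales in a fixed dimension, together with a matching direct-sum lemma.

**Table 1.** Comparison of lower bounds, with $T=L\Delta/\varepsilon^2$.

| Work | Model | Dimension | Bound |
|---|---|---|---|
| Tsitsiklis and Luo (1987); Korhonen and Alistarh (2021) | unrestricted messages | any | $\Omega(d\log(1/\varepsilon))$ bits |
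| Huang et al. (2022) | zero-respecting, prescribed compressors | grows with $T$ | $\Omega(dT)$ coordinates |
| Carmon et al. (2020) | oracle queries | grows with $T$ | $\Omega(T)$ queries |
| arXiv:2612.39689 | oracle queries | $d\ge7$ | $\Omega(T)$ queries |
| **This paper** | **all protocols** | $d\ge10^4$ | $\Theta(dT)$ **bits** |

## 2. Related Work

Tsitsiklis and Luo (1987) introduced the bit complexity of minimizing a sum of two functions. Korhonen and Alistarh (2021) and Ghadiri et al. (2024) continued this study for convex problems. For non-convex problems, Huang et al. (2022) and Tyurin (2025) prove lower bounds for zero-respecting methods with specified compressors. Their instances derive from the high-dimensional chain of Carmon et al. (2020), as does the zeroth-order lower bound of Xia and Yuan (2026).

Query complexity in fixed dimension was studied by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Recent preprints show that gradient descent is query-optimal for $d\ge7$ (arXiv:2612.39689) and that the randomized query exponent first equals two at $d=6$ (arXiv:2612.42959). These are the closest results to ours. A valley that descends against a sloping background goes back to Vavasis, and recursively nested paths appear in arXiv:2612.46252. We claim no novelty for these geometric ideas. A query bound does not give a communication bound, however, because a worker knows its entire function and can report any global property of it.

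Babichenko, Dobzinski and Nisan (2019) proved communication lower bounds for discrete local search. Babichenko and Rubinstein (2020) proved them for potential games. Our use of extra coordinates that imitate one party's data follows that line of work. The information argument descends from pointer chasing (Nisan and Wigderson, 1993) and information complexity (Bar-Yossef et al., 2004). Erasing an old pointer with the help of the new one is the device of reversible computation (Bennett, 1973).

## 3. A Communication-Optimal Distributed Algorithm

### 3.1 Problem Definition

Worker $j\in\{1,2\}$ knows a function $f_j:\mathbb R^d\to\mathbb R$, such as the average loss on its data. One of the workers must output a point $x$ with

$$\|\nabla f(x)\|\le\varepsilon,\qquad f=\tfrac12(f_1+f_2).$$

### 3.2 The Algorithm

Rescale so that $L=\varepsilon=1$. The algorithm has an integer period $\tau\ge1$. Let $\mathcal N$ be a $1/8$-net of the ball of radius $(\tau-1)/2$ that contains $0$ and has at most $(8\tau)^d$ points. Let $\mathcal U$ be a $1/8$-net of the unit sphere with at most $17^d$ points. Gradients are transmitted by the code of Lemma 6.

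**Algorithm 1.** Set $x=0$. Worker 2 transmits $\nabla f_2(0)$ to accuracy $1/8$. Then repeat:

1. Worker 2 transmits $\nabla f_2$, to accuracy $1/8$, at every point of $x+\mathcal N$.
2. Worker 1 takes $\tau$ steps. In each, it forms the average $\hat g$ of $\nabla f_1(x)$ and the gradient received for the nearest net point. If $\|\hat g\|\le7/8$, it outputs $x$. Otherwise it sets $x\leftarrow x-u/2$, where $u\in\mathcal U$ is nearest to $\hat g/\|\hat g\|$.
3. Worker 1 sends the indices of the $\tau$ directions.

### 3.3 Discussion

For $\tau=1$, this is quantized normalized gradient descent with $O(d)$ bits per step. For larger $\tau$, it takes local steps using a table of the other worker's gradients. The algorithm is elementary, and its coding idea is that of Davies et al. (2021). Our contribution is the proof that no protocol does substantially better.

## 4. Communication Analysis

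### 4.1 Assumptions and Definitions

**Assumption 1 (Smoothness).** Both $\nabla f_1$ and $\nabla f_2$ are $L$-Lipschitz.

**Assumption 2 (Bounded gap).** $f(0)-\inf f\le\Delta$.

We use the usual two-party model. The transcript and the shared randomness determine who acts next. Each bit, and the final output, may depend arbitrarily on these and on the acting worker's function. A *round* is a maximal run of bits sent by one worker.

Consider protocols that succeed with probability at least $1/2$ on every admissible pair of functions. Let $\mathrm{Bits}$ be their least worst-case number of bits. Let $\mathrm{Rounds}(B)$ be their least worst-case number of rounds when each round has at most $B$ bits.

### 4.2 Main Results

**Theorem 1.** *There are absolute constants $c,C,T_0>0$ such that, for all $d\ge10^4$, all $T=L\Delta/\varepsilon^2\ge T_0$ and all integers $B\ge1$,*

$$c\,dT\ \le\ \mathrm{Bits}\ \le\ C\,dT$$

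*and*

$$c\,T\max\Big\{\frac dB,\ B^{-9000/d}\Big\}\ \le\ \mathrm{Rounds}(B)\ \le\ C\Big(1+T\max\Big\{\frac dB,\ B^{-1/d}\Big\}\Big).$$

The proof is in the Appendix.

**Remark 1 (Shared directions).** By Markov's inequality, a guarantee $\mathbb E\|\nabla f(x)\|^2\le\delta$ requires $\Omega(dL\Delta/\delta)$ bits for small $\delta$. Sending scalars along shared directions shortens the messages, but cannot reduce the total load below this bound. The same holds for any mixture of zeroth-order and first-order steps.

**Remark 2 (Local steps).** To reduce the number of rounds from order $T$ to order $T/\tau$, for large $\tau\le T$, messages of $\tau^{\Theta(d)}$ bits are necessary and sufficient.

**Remark 3 (More workers).** Divide $m$ workers into two equal groups, and give $f_1$ to one group and $f_2$ to the other. The lower bounds then apply to the traffic between the groups, in any network.

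**Remark 4 (Idea of the proof).** A smooth valley of depth $D$ has width of order at least $\sqrt D$, so a long valley could be followed cheaply at a coarse scale. We therefore lead it through wide rooms, each with an exit that is found by following a smaller valley of the same kind. Every possible room carries a record that is additively shared between the workers. Worker 2's function pulls extra coordinates toward its share. Worker 1's function reads those coordinates, and digs the valley only where the shares match. Searching directly for a later match is too expensive, so the workers must pay $\Omega(d)$ bits for each of $\Omega(T)$ pointers.

## 5. Conclusion

For arbitrarily divided data, quantized gradient descent has optimal communication load in every sufficiently large fixed dimension. Its number of rounds is also optimal unless messages are exponentially long. We have not optimized the constants $10^4$ and $9000$. The theorem does not determine the dependence on the number of workers. It also does not cover identically distributed workers with a limited oracle budget.

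## Appendix A. Proofs

The construction has an integer parameter $J\ge1$ and a real parameter $\rho\ge\rho_*$, where $\rho_*$ is a sufficiently large absolute constant. Constants $C$ do not depend on $d$, $J$ or $\rho$. The functions $G_v,g,b,F,\Phi$ below have locally Lipschitz derivatives. Bounds on second derivatives are in operator norm and hold almost everywhere.

### A.1 Preliminary Definitions

**Coordinates and scales.** Let $k=\lfloor(d-1)/10\rfloor\ge999$. Ignoring unused coordinates, write a point as $(t,y,z)$, where

$$t\in\mathbb R,\qquad y=(y^0,y^1)\in(\mathbb R^k)^2,\qquad z=(z^0,z^1)\in(\mathbb R^{4k})^2.$$

We call $t$ *time* and the superscript the *register*. The map $\iota_p$ places a vector in register $p$, with zero in the other. For $\ell\ge-1$ put

$$r_\ell=\rho^{(5/4)^{\ell+1}},\qquad \lambda_\ell=r_\ell^{1/12},\qquad s_\ell=\lambda_\ell^2r_\ell.$$

Thus $r_{\ell+1}=\lambda_\ell^3r_\ell$, and $r_{\ell+2}=r_{\ell-1}^{125/64}$ is much smaller than $r_{\ell-1}^2$.

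Set $N_0=1$, $n_0=0$ and $P_0=2r_1$. For $\ell\ge1$, set $N_\ell=\lceil\lambda_\ell^{k/2}\rceil$, and let $n_\ell$ be the largest even integer such that

$$P_\ell:=n_\ell(P_{\ell-1}+6r_{\ell+1})+2r_{\ell+1}\le r_{\ell-1}^2/4.$$

Since $P_{\ell-1}+6r_{\ell+1}\le r_{\ell-2}^2$, we have $n_\ell\ge2$ and $P_\ell\ge r_{\ell-1}^2/8$. Also $P_1\le9n_1r_2$, and $P_\ell\le n_\ell P_{\ell-1}(1+56r_{\ell-2}^{-3/64})$ for $\ell\ge2$. The product of the factors in parentheses is at most $2$. Hence

$$n_1\cdots n_J\ge \frac{r_{J-1}^2}{144\rho^2},\qquad n_1\cdots n_\ell+1\le r_\ell^2.\tag{1}$$

**Nodes and records.** We form a tree whose root is an *inner* node of level $J+1$. An inner node of level $\ell+1$ has one child of level $\ell$ for each *slot* $i\in\{1,\dots,n_\ell+1\}$ and each *name* $w\in\{0,\dots,N_\ell-1\}$. Children in the last slot are *exit* nodes and are leaves. The others are inner.

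The *type* of a node is the sequence of slots on its path from the root. We write $\ell(v)$ for the level of $v$. We write $u\preceq v$ if $u$ is a non-root node on the path to $v$, including $v$ itself.

Let $\Gamma_\ell=(\mathbb Z/N_{\ell+1})^4$. Worker $j$ has a table $X_j$ with a share $X_j(v)\in\Gamma_{\ell(v)}$ for every non-root node. The *record* of $v$ is

$$X_1(v)+X_2(v)=(\mathrm{tag},\mathrm{prev},\mathrm{door},\mathrm{out}).$$

The root is *true*. A child of a true node is true if its tag is zero. The tables are *legal* if every true inner node $v$ satisfies two conditions.

- It has exactly one true child in each slot, and the first has name $0$. The field $\mathrm{out}$ of its true exit child is called its *secret*, $\sec(v)$.
- If $u,u^+$ are true children of $v$ in consecutive slots, then $u^+$ has name $\sec(u)$. Its fields $\mathrm{prev}$ and $\mathrm{door}$ are the names of $u$ and of the true exit child of $u$.

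**The input distribution.** We recursively define the law $\mathcal D_\ell$ of the tables below a true inner node of level $\ell+1$. A worker's *entry* at a child consists of its share there and its table below that child.

1. Draw independent samples from $\mathcal D_{\ell-1}$ for slots $1,\dots,n_\ell$. Put $W_1=0$, and let $W_{i+1}$ be the secret of sample $i$.
2. For $i\le n_\ell$, place sample $i$ below child $(i,W_i)$. For $i\le n_\ell+1$, give this child tag zero, the required $\mathrm{prev}$ and $\mathrm{door}$ (zero if $i=1$), and an independent uniform $\mathrm{out}$. Split the record into uniform additive shares. We call this *planting* slot $i$.
3. Draw every other entry of each worker independently, from the marginal law of that worker's planted entry in the same slot.
4. Condition on the event that no child from step 3 has tag zero.

Samples from $\mathcal D_J$ are legal. Under each $\mathcal D_\ell$, the secret is uniform and independent of either worker's table taken alone, because the other worker's share of it is fresh and uniform.

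**Codes.** Choose maps $e_\ell:\{0,\dots,N_\ell-1\}\to\mathbb R^k$ and $E_\ell:\Gamma_\ell\to\mathbb R^{4k}$ such that:

- $e_\ell(0)=0$, $\|e_\ell\|\le r_{\ell+1}/20$, and the images of distinct names are at least $3s_\ell$ apart;
- $\|E_\ell\|\le\lambda_\ell r_\ell$, and the images of distinct elements are at least $10r_\ell$ apart.

They exist because maximal separated subsets of these balls have at least $(\lambda_\ell/60)^k\ge N_\ell$ and $(\lambda_\ell/10)^{4k}\ge N_{\ell+1}^4$ points, respectively.

The root has register $p=0$ and center $c=0$. Its descendants get theirs recursively: the level-$\ell$ child $u=(i,w)$ of $v$ has

$$p(u)=p(v)+i-1\pmod2,\qquad c(u)=c(v)+\iota_{p(u)}e_\ell(w).$$

Since $n_\ell$ is even, an exit node has the same register as its parent.

**The valley.** Let $S(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put $\phi(a)=1-S(2a-1)$. Then $\phi=1$ for $a\le1/2$, $\phi=0$ for $a\ge1$, and $|\phi'|\ge1-\phi$ wherever $\phi\ge1/4$. Define $h$ by $h(0)=0$ and $h'(a)=\min\{1,(2a-1)_+\}$.

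A *well* is a function $D\phi(\|y-c\|/r)$, with depth $D$, center $c$ and radius $r$. Its *floor* is the ball $\|y-c\|\le r/2$.

For legal tables, we define a family of wells that evolves with $t$. One well is *active*, and it deepens at rate $2$ in addition to the changes listed below. A phase of level $\ell$ lasts for time $r_{\ell+1}$. Each listed change is interpolated by $S$ of the elapsed fraction of its phase.

A *visit* to a true inner node $v$ of level $\ell$ starts with an active well of center $c(v)$ and radius $r_{\ell-1}$. It has five steps.

1. **Open** (level $\ell$). At the start, split the well into a new active well of depth $r_{\ell-1}$ and the *room* of $v$, which takes the remaining depth. The room's radius grows to $r_\ell$, and the active radius shrinks to $r_{\ell-2}$.
2. For each true child $u$, in slot order:
   - **Pass** (level $\ell-1$). Nothing moves.
   - **Erase** (level $\ell-1$). The active center moves to $c(u)$.
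   - If $u$ is inner, visit $u$.
3. **Widen** (level $\ell$). The active radius grows to $r_{\ell-1}$.
4. **Close** (level $\ell$). The room's depth is transferred to the active well.
5. **Write** (level $\ell$). The active center moves by $\iota_{1-p(v)}e_\ell(\sec(v))$.

Step 2 lasts for time $P_{\ell-1}$.

The full schedule is as follows. For $t\le0$ there is one constant well, with center $0$, radius $r_J$ and depth $r_{J+1}$. It deepens at rate $2t$ on $[0,1]$. It then deepens at rate $2$ for time $2r_{J+2}$, during which a function $\varrho(t)$ rises from $0$ to $r_{J+2}$, interpolated by $S$. Next the root is visited, and this visit ends at a time $t_*$. On $[t_*,t_*+1]$ the deepening rate falls linearly to zero, where it stays.

Let $\beta(0)=0$, with $\beta'=-1$ for $t\le0$, $\beta'=2t-1$ on $[0,1]$, and $\beta'=1$ afterwards. Define

$$g(t,y)=\beta(t)+h(\|y\|-\varrho(t))-(\text{sum of the wells at time }t).$$

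**Local pieces.** The room of $v$ belongs to $v$. The active well initially belongs to the root. During the Pass for $u$ it is handed to $u$, with weight $S$ going to $u$ and weight $1-S$ to the previous holder. Let $G_v(t,y)$ be the weighted sum of the wells that belong to $v$.

The depths, radii and weights in $G_v$ depend only on $t$ and the type of $v$. For $v$ of level $\ell$, the centers equal $c(v)$, with two exceptions.

- If $v$ is not in slot 1, its active well starts at offset $\iota_{1-p(v)}(e_\ell(\mathrm{prev})+e_{\ell-1}(\mathrm{door}))$, which Erase removes.
- If $v$ is an exit node, its parent's Write adds the offset $\iota_{1-p(v)}e_{\ell+1}(\mathrm{out})$.

So $G_v$ is determined by $v$ and its own record. The same formulas define $G_v(t,y;a)$ for **every** non-root node $v$ and every $a\in\Gamma_\ell$, reading $\mathrm{prev}$ modulo $N_\ell$ and $\mathrm{door}$ modulo $N_{\ell-1}$. The piece $G_{\rm root}$ does not depend on the tables.

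The *lifetime* $I(v)$ starts at the beginning of the Pass for $v$. For an inner node, it ends when the Pass for the next slot ends. For an exit node, it ends with the parent's lifetime, and $I(\mathrm{root})=\mathbb R$. Lifetimes depend only on types, and a child's lifetime lies inside its parent's.

**Worker 2's function.** For $0\le\ell\le J$, define

$$b_\ell(t,y)=\sum_{\ell(v)=\ell}\phi\Big(\frac{\operatorname{dist}(t,I(v))}{s_\ell}\Big)\prod_{u\preceq v}\phi\Big(\frac{\|y^{p(u)}-c(u)^{p(u)}\|}{s_{\ell(u)}}\Big)\ \iota_{p(v)}E_\ell(X_2(v)).$$

Write $b_{\ge\ell}=\sum_{m\ge\ell}b_m$ and $b=b_{\ge0}$. For a large absolute constant $K$, put

$$\Phi(t,y,z)=K\sum_{\ell=0}^Jr_\ell^2\,h\big(\|z-b_{\ge\ell}(t,y)\|/r_\ell\big).$$

**Worker 1's function.** A *guess* for $v$ is a tuple $\eta=(\eta_u)_{u\preceq v}$, with $\eta_u\in\Gamma_{\ell(u)}$, such that every $X_1(u)+\eta_u$ has tag zero. Put

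$$\zeta_u(\eta)=\sum_{u'\preceq u,\ p(u')=p(u)}E_{\ell(u')}(\eta_{u'}),$$

$$F_\ell=\sum_{\ell(v)=\ell}\ \sum_{\text{guesses }\eta}G_v\big(t,y;X_1(v)+\eta_v\big)\prod_{u\preceq v}\phi\Big(\frac{\|z^{p(u)}-\zeta_u(\eta)\|}{4r_{\ell(u)}}\Big),$$

$$F=\beta(t)+h(\|y\|-\varrho(t))-G_{\rm root}-\sum_{\ell=0}^JF_\ell.$$

The function $F$ depends only on $X_1$, and $\Phi$ depends only on $X_2$.

### A.2 Preliminary Lemmas

**Lemma 1 (The schedule).**

(a) *Every well satisfies $D\le r^2$, $|D'|\le r$ and $|D''|\le C$, as well as $\|c'\|,|r'|\le1$ and $\|c''\|,|r''|\le1/r$. A level-$\ell$ room has depth at most $r_{\ell-1}^2$. The total depth is at most $2r_{J-1}^2$.*

(b) *The active well satisfies $D/r\ge\max\{1,\vartheta\}$, where $\vartheta\ge0$ is the transfer rate in Close, and $\vartheta=0$ at other times.*

(c) *From the end of Open to the end of Close, the floor of a room contains the supports of the active well and of all lower-level rooms.*

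(d) *If $G_v(t,y;a)\ne0$, then $t\in I(u)$ and $\|y^{p(u)}-c(u)^{p(u)}\|\le r_{\ell(u)}$ for all $u\preceq v$.*

(e) *Enlarge each lifetime $I(v)$ by $s_{\ell(v)}$ on both sides. If two types with the same register have intersecting enlarged lifetimes, then one is an initial segment of the other.*

*Proof.* (a) A visit restores the active radius and adds twice its duration to the active depth. Consider the active well created by a level-$(\ell+1)$ Open. Until the corresponding Close, its depth plus the depths of the lower-level rooms is at most

$$r_\ell+4r_{\ell+2}+2P_\ell\le r_{\ell-1}^2.$$

This bounds the depth of a level-$\ell$ room, and the active depth during a level-$\ell$ Close, Write, Pass or Erase and during a level-$(\ell+1)$ Open or Widen. In each case the radius is at least $r_{\ell-1}$.

At the top level, $t_*=1+6r_{J+2}+P_J$. The total depth is therefore at most $r_{J+1}+2(t_*+1)\le2r_{J-1}^2\le r_J^2$.

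A level-$\ell$ phase lasts for time $r_{\ell+1}$. It changes centers and radii by at most $r_{\ell+1}/10$, and it transfers depth at most $r_{\ell-1}^2$. The derivative bounds follow from $|S'|\le3/2$ and $|S''|\le6$.

(b) The active well is created with $D=r$. Its depth then grows, and its radius never exceeds that initial value. During a level-$\ell$ Close, we have $D\ge r_{\ell+1}$, so

$$D/r\ge r_{\ell-1}^{9/16}\ge\tfrac32r_{\ell-1}^{7/16}\ge\vartheta.$$

(c), (d) Consider a piece belonging to a strict descendant of a level-$\ell$ node $u$. Its offset from $c(u)$ consists of at most two codewords from each level below $\ell$. Their total length plus the radius is less than $r_\ell/2$. The only other possible offset comes from the Write of $u$, and it lies in register $1-p(u)$. The wells belonging to $u$ itself have radius at most $r_\ell$, and their only offset also lies in register $1-p(u)$. When $u$ holds the active well after Open, that well is centered at $c(u)$ and has radius $r_{\ell-2}$. These facts give both claims.

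(e) Two incomparable types first differ at sibling slots $i<i'$. If $i'\ge i+2$, their enlarged lifetimes are separated by the Open of slot $i+1$.

If $i'=i+1$, they can overlap only during the Write of slot $i$, or the Pass and Erase of slot $i+1$. At those times, the only types alive in the two subtrees are slot $i$, its exit child, and slot $i+1$. The first two have the opposite register to the third. ∎

**Lemma 2 (Stationary points of the valley).** *For legal tables, $\|\nabla g(t,y)\|<1/6$ implies $\|y^1-e_{J+1}(\sec(\mathrm{root}))\|\le r_J$.*

*Proof.* Suppose $t\le1$. On the floor of the single well, $\partial_tg=-1$. Elsewhere, the radial derivative is at least $1$.

Now suppose $1\le t\le t_*$. At any point, the terms of $g$ with nonzero $y$-gradient are concentric and radially increasing. Indeed, by Lemma 1(c), two such terms can occur only during Open or before the root's visit. Once that visit starts, $h(\|y\|-\varrho)$ vanishes on the supports of all wells. Hence the norms of these $y$-gradients add up to $\|\nabla_yg\|$.

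Let $\omega$ be the value of $\phi$ for the active well. During Close, let $\omega_o$ be its value for the closing room; at other times set $\omega_o=1$. Centers, radii and $\varrho$ move at speed at most $1$, so

$$|\partial_tg-A|\le2\|\nabla_yg\|,\qquad A=1-2\omega+\vartheta(\omega_o-\omega).$$

By Lemma 1(c), $\omega_o=1$ whenever $\omega>0$. If $\omega\le1/4$, then $A\ge1/2$, and so $\|\nabla g\|\ge1/6$. If $\omega>1/4$, then Lemma 1(b) gives

$$A=-1+(2+\vartheta)(1-\omega)\le-1+3(D/r)|\phi'|\le-1+3\|\nabla_yg\|.$$

Again $\|\nabla g\|\ge1/6$.

For $t>t_*$, one well remains, and $\partial_tg=1$ outside its support. It has radius $r_J$, and register 1 of its center is $e_{J+1}(\sec(\mathrm{root}))$. ∎

**Lemma 3 (Smoothness and gap).** *The gradients of $F$ and $\Phi$ are $\Lambda$-Lipschitz, for an absolute constant $\Lambda$. Moreover, $(F+\Phi)(0)-\inf(F+\Phi)\le3r_{J-1}^2$.*

*Proof.* Fix a level and a point. By Lemma 1(e), at most one type per register contributes to $b_\ell$ or $F_\ell$. For a given type, distinct nodes contribute on disjoint sets of $y$. To see this, look at the first name where they differ, and use the separation of the codewords together with Lemma 1(d). Likewise, distinct guesses for one node contribute on disjoint sets of $z$. So each type contributes at most one term.

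The scales grow at least geometrically. A product of cutoffs along a path therefore has first and second derivatives bounded by $C/s$ and $C/s^2$, where $s$ is its smallest scale. It follows that

$$\|b-b_{\ge\ell}\|\le\frac{r_\ell}{100},\qquad \|\nabla b_{\ge\ell}\|\le\frac C{\lambda_\ell}\le1,\qquad \|\nabla^2b_{\ge\ell}\|\le\frac C{r_{\ell+1}}.\tag{2}$$

Put $\delta=\|z-b\|$. The $\ell$-th term of $\Phi$ vanishes unless $\|z-b_{\ge\ell}\|\ge r_\ell/2$. In that case $\delta\ge0.49r_\ell$, and $\delta$ is within a factor $2$ of $\|z-b_{\ge\ell}\|$. By (2), the Hessian of this term has norm at most

$$CK\Big(\frac{r_\ell}{\delta}+\frac{r_\ell}{r_{\ell+1}}\Big).$$

Summing over these levels gives $\|\nabla^2\Phi\|\le CK$.

Lemma 1(a) gives $\|\nabla^jG_v\|\le Cr_\ell^{2-j}$ for $j=0,1,2$ and $v$ of level $\ell$. Hence

$$\|\nabla_zF_\ell\|\le Cr_\ell,\qquad \|\nabla^2F_\ell\|\le C.\tag{3}$$

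At any time, all but at most three levels contribute either nothing or a motionless room, of radius $r_\ell$ and depth at most $r_{\ell-1}^2$. For those levels, the Hessian bound improves to $C(r_{\ell-1}/r_\ell)^2$, which is summable. The remaining terms of $F$ have bounded Hessians, so $\|\nabla^2F\|\le C$.

Finally, $b(0,0)=0$, so $(F+\Phi)(0)\le0$. Each type contributes at most one term, so $G_{\rm root}+\sum F_\ell$ is at most the total depth. Thus $F+\Phi\ge-1-2r_{J-1}^2$. ∎

**Lemma 4 (A stationary point reveals the secret).** *For legal tables, any point with $\|\nabla(F+\Phi)\|<1/12$ determines $\sec(\mathrm{root})$, by nearest-codeword decoding of $y^1$.*

*Proof.* Again put $\delta=\|z-b(t,y)\|$. We claim that

$$\delta<\tfrac32r_\ell\quad\Longrightarrow\quad F_\ell(t,y,z)=\sum_{v\text{ true},\ \ell(v)=\ell}G_v(t,y).\tag{4}$$

Suppose $v$ has level $\ell$ and $G_v(t,y;a)\ne0$ for some $a$. By Lemma 1(d), all the cutoffs in $b$ along the path to $v$ equal $1$. Fix $u\preceq v$. By Lemma 1(e) and the separation of names, no node off that path contributes to register $p(u)$ of $b_{\ge\ell(u)}$. That register therefore equals $\zeta_u(X_2)$, and (2) gives

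$$\|z^{p(u)}-\zeta_u(X_2)\|<2r_{\ell(u)}.$$

Consequently, the product of cutoffs in $F_\ell$ is $1$ if $\eta$ agrees with $X_2$ along the path. Otherwise, its factor at the first disagreement is $0$. The restriction of $X_2$ to the path is a guess exactly when $v$ is true. This proves (4).

*Case 1: $\delta\ge\frac32r_0$.* Let $\ell\le J$ be the largest level with $\delta\ge\frac32r_\ell$. By (4), the higher levels of $F$ are locally independent of $z$. By (3), $\|\nabla_zF\|\le C_1r_\ell$, where $C_1$ does not depend on $K$.

By (2), each nonzero term of $\nabla_z\Phi$ has cosine at least $0.9$ with $z-b$. The $\ell$-th term has norm $Kr_\ell$. Taking $K=2C_1+2$ gives $\|\nabla_z(F+\Phi)\|\ge1$, so this case cannot occur.

*Case 2: $\delta<\frac32r_0$.* Near such a point, (2) and (4) give

$$F+\Phi=g+Kr_0^2h(\|z-b\|/r_0).$$

The chain rule yields

$$\nabla g=\nabla_{t,y}(F+\Phi)+(\nabla b)^{\top}\nabla_z(F+\Phi).$$

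Since $\|\nabla b\|\le1$, we get $\|\nabla g\|<1/6$. Lemma 2 completes the proof. ∎

We next show that the secret is expensive to learn. A *guessing protocol* is an infinite binary protocol tree. Each transcript prefix has an *owner*, who uses its own table to name a private list of guesses and then sends the next bit. We measure time by either of two clocks.

- The **bit clock** is the length of the prefix. For this clock, put $c_0=k$ and $B'=1$.
- The **turn clock** counts changes of owner. For this clock, put $c_0=1$, and allow only protocols in which at most $B'$ consecutive prefixes have the same owner.

Both clocks are additive along a path and increase by at most one per bit. On any path, at most $B'$ prefixes share a clock value. Let $H$ be the clock value at the first prefix whose list contains the secret, with $H=\infty$ if there is none.

**Lemma 5 (Direct sum over scales).** *Suppose $\rho\ge\rho_*(B')^{320/k}$, and put $c_\ell=c_0n_1\cdots n_\ell$. Under $\mathcal D_\ell$, every randomized guessing protocol with lists of size at most $\sqrt{N_{\ell+1}}$ satisfies*

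$$\mathbb E\min\{H,c_\ell\}\ge\theta_\ell c_\ell,\qquad \theta_\ell=0.99-5\sum_{j=1}^\ell r_j^{-3}\ge0.95.$$

*Proof.* By averaging over the random coins, it suffices to treat deterministic protocols. We use induction on $\ell$.

*Base case.* The secret is uniform given either worker's table. For the bit clock, a union bound over the prefixes shorter than $k$ gives $\Pr(H<c_0)\le2^k/\sqrt{N_1}$. For the turn clock, the visited prefixes with clock zero depend only on the first owner's table, so $\Pr(H<1)\le B'/\sqrt{N_1}$. Both bounds are at most $0.01$.

*Parameters for the inductive step.* Write

$$n=n_\ell,\qquad c=c_{\ell-1},\qquad N=N_\ell,\qquad \xi=N^{-1/8},\qquad M=B'nc.$$

We have $N^{1/8}\ge r_\ell^{k/192}\ge r_\ell^2\rho^{k/320}$. Together with (1) and $k\ge999$, this gives

$$M\le1/\xi,\qquad (n+1)\xi\le r_\ell^{-3},\qquad N/N_{\ell+1}\le\xi.\tag{5}$$

For now, omit the conditioning in step 4 of $\mathcal D_\ell$. Let $\mathbb P_i$ be the experiment in which only slots $1,\dots,i$ are planted, and all entries in later slots are drawn as in step 3. Write $W_{n+2}$ for the secret.

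*Step 1: lists of influential names.* Fix $i\le n+1$ and worker $j$'s entries in the slots before $i$. Let $\mu_j$ be the unplanted product law of its remaining entries. For a prefix $\pi$, let $A_j(\pi)$ be the set of values of those entries that are consistent with the bits worker $j$ sent in $\pi$.

Call $A_j(\pi)$ *heavy* if $\mu_j(A_j(\pi))\ge\xi2^{-M}$. Call a name $w$ *influential* for a heavy set if conditioning on that set changes the law of entry $(i,w)$ by more than $\xi$ in total variation.

The conditioned law has relative entropy at most $M+\ln(1/\xi)\le2/\xi$ with respect to $\mu_j$. Relative entropy with respect to a product law is superadditive over coordinates. By Pinsker's inequality, at most $\xi^{-3}$ names are influential.

If worker $j$ owns $\pi$, its *$i$-list* at $\pi$ consists of the names influential for $A_j(\pi0)$ or $A_j(\pi1)$, omitting a set that is not heavy. This list has size at most $2\xi^{-3}\le\sqrt N$. It depends only on $\pi$ and the owner's entries before slot $i$. Let the $(n+2)$-lists be the protocol's own lists.

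Put $m_i=c\min\{i-1,n\}$. Let $\pi_i$ be the first prefix at which the $i$-list contains $W_i$ or the clock reaches $m_i$. Let $\sigma_i$ be its clock value, and put $a_i=\mathbb E_{\mathbb P_{i-1}}\sigma_i$. Then

$$a_1=0,\qquad a_{n+2}=\mathbb E_{\mathbb P_{n+1}}\min\{H,nc\}.$$

We will prove that, for $1\le i\le n+1$,

$$a_{i+1}\ge a_i+\theta_{\ell-1}(m_{i+1}-m_i)-4\xi nc.\tag{6}$$

*Step 2: the planted entries are nearly fresh at $\pi_i$.* Let $Z$ consist of both workers' entries before slot $i$, together with $W_1,\dots,W_i$. Its law is the same under $\mathbb P_{i-1}$ and $\mathbb P_i$. Given $Z$, the possible values of $\pi_i$ form a fixed prefix-free set of strings of length at most $M$. For a string $\pi$ in this set,

$$\mathbb P_{i-1}(\pi_i=\pi\mid Z)=\mu_1(A_1(\pi))\,\mu_2(A_2(\pi)).$$

There are at most $2^M$ such strings. So, under $\mathbb P_{i-1}$, both sets $A_j(\pi_i)$ are heavy except with probability $\xi$.

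Let $x_j$ be worker $j$'s entry at $(i,W_i)$. Let $\nu_Z$ be the planted joint law of $(x_1,x_2)$. Its marginals are the unplanted entry laws, for every $Z$. Define

$$q_j(x_j)=\frac{\mu_j(A_j(\pi_i)\mid x_j)}{\mu_j(A_j(\pi_i))}.$$

The name $W_i$ was not listed at any proper prefix of $\pi_i$, and $A_j$ changes only when worker $j$ speaks. Therefore $\mathbb E_{\nu_Z}(1-q_j)_+\le\xi$ whenever $A_j(\pi_i)$ is heavy.

Define an auxiliary experiment $\mathbb Q$ as follows.

1. Draw $(Z,\pi_i)$ from $\mathbb P_{i-1}$.
2. Draw a fresh pair $(x_1,x_2)$ from $\nu_Z$.
3. Independently for each $j$, draw worker $j$'s other entries from $\mu_j(\,\cdot\mid A_j(\pi_i),x_j)$. Use arbitrary fixed values if this event is null.

As a law of $(Z,\pi_i,\text{tables})$, $\mathbb P_i$ has density $q_1q_2$ with respect to $\mathbb Q$. Since $(1-q_1q_2)_+\le(1-q_1)_++(1-q_2)_+$, we obtain

$$\mathrm{TV}(\mathbb P_i,\mathbb Q)=\mathbb E_{\mathbb Q}(1-q_1q_2)_+\le3\xi.\tag{7}$$

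*Step 3: the cost of one slot.* Continue the protocol from $\pi_i$. Let $H'$ be the additional clock time until an $(i+1)$-list contains $W_{i+1}$.

Suppose $i\le n$. Under $\mathbb Q$, this continuation is a randomized guessing protocol for a fresh sample of $\mathcal D_{\ell-1}$. The variables $Z$, $\pi_i$ and the two record shares at $(i,W_i)$ act as shared randomness, and each worker draws its other entries privately. The lists have size at most $\sqrt N$. By induction,

$$\mathbb E_{\mathbb Q}\min\{H',m_{i+1}-m_i\}\ge\theta_{\ell-1}(m_{i+1}-m_i).$$

For $i=n+1$, this holds trivially because $m_{i+1}=m_i$.

Let $\mathcal E$ be the event that an $(i+1)$-list at a proper prefix of $\pi_i$ contains $W_{i+1}$. Under $\mathbb Q$, the variable $W_{i+1}$ is uniform given $Z$, $\pi_i$ and either one of the two tables. Hence $\mathbb Q(\mathcal E)\le M/\sqrt N\le\xi$.

Now put

$$\Psi=\mathbf 1_{\mathcal E^c}\big(\sigma_i+\min\{H',m_{i+1}-m_i\}\big)\in[0,nc].$$

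The preceding bounds give $\mathbb E_{\mathbb Q}\Psi\ge a_i+\theta_{\ell-1}(m_{i+1}-m_i)-\xi nc$. Under $\mathbb P_i$, we have $\sigma_{i+1}\ge\Psi$. Applying (7) proves (6).

*Step 4: summation.* Summing (6) gives

$$a_{n+2}\ge\big(\theta_{\ell-1}-4(n+1)\xi\big)nc.$$

Under $\mathbb P_{n+1}$, the probability that some unplanted child has tag zero is at most $(n+1)N/N_{\ell+1}\le(n+1)\xi$. Conditioning on the complement yields $\mathcal D_\ell$, and lowers the expectation by at most $(n+1)\xi nc$. By (5), the total loss is at most $5r_\ell^{-3}nc$. ∎

**Lemma 6 (Coding with side information; cf. Davies et al., 2021).** *Suppose the receiver knows a point within distance $R$ of the sender's vector in $\mathbb R^d$, and let $0<\eta\le R$. Then $\lceil d\log_2(9R/\eta)\rceil$ bits suffice to transmit the vector to accuracy $\eta$.*

*Proof.* Fix a maximal $\eta$-separated subset of $\mathbb R^d$. By a volume bound, it has a greedy coloring with at most $(9R/\eta)^d$ colors in which points within distance $4R$ have different colors. The sender transmits the color of the point nearest to its vector. The receiver takes the unique point of that color within distance $2R$ of the point it knows. ∎

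### A.3 Proof of Theorem 1

**Lower bounds.** Put

$$\alpha=\frac{625\Lambda\varepsilon^2}{L},\qquad \gamma=\frac{25\Lambda\varepsilon}{L},\qquad P=\frac{T}{1250\Lambda},\qquad \rho_0=\rho_*(B')^{320/k}.$$

Suppose first that $P\ge\rho_0^{5/2}$. We can then choose $J\ge1$ and $\rho\in[\rho_0,\rho_0^{5/4})$ with $r_{J-1}^2=P$. Draw the tables from $\mathcal D_J$, and set

$$f_1(x)=\alpha F(x/\gamma),\qquad f_2(x)=\alpha\Phi(x/\gamma).$$

By Lemma 3, both functions are $L$-smooth, and the gap of $f$ is at most $\frac32\alpha P\le\Delta$. If $\|\nabla f(x)\|\le\varepsilon$, then $\|\nabla(F+\Phi)(x/\gamma)\|\le2/25<1/12$. By Lemma 4, the worker that outputs $x$ knows the secret.

An optimization protocol therefore gives a guessing protocol. Its only nonempty lists contain the decoded output, and it is padded with alternating dummy bits after termination.

Lemma 5 implies $\Pr(H\le c_J/2)\le1/10$. So a protocol that succeeds with probability at least $1/2$ has worst-case clock value greater than $c_J/2$. By (1),

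$$\frac{c_J}2\ge\frac{c_0P}{288\rho_0^{5/2}}.\tag{8}$$

For the bit clock, $\rho_0=\rho_*$ and $c_0=k\ge d/11$. The condition on $P$ holds when $T\ge T_0$, so (8) gives $\mathrm{Bits}\ge cdT$. This also gives $\mathrm{Rounds}(B)\ge cdT/B$ and $\mathrm{Rounds}(B)\ge1$.

For the turn clock, take $B'=B+1$, to allow for the output prefix. The clock value at the output is at most the number of rounds. Since $\rho_0^{5/2}\le CB^{9000/d}$, inequality (8) gives

$$\mathrm{Rounds}(B)\ge cTB^{-9000/d}.$$

If $P<\rho_0^{5/2}$, the same bound follows from $\mathrm{Rounds}(B)\ge1$, after decreasing $c$.

**Upper bounds.** Normalize $L=\varepsilon=1$, so that the gap is at most $T$. Within a period of Algorithm 1, every point at which $\hat g$ is formed lies within distance $(\tau-1)/2$ of the period's starting point. Hence $\|\hat g-\nabla f(x)\|\le1/8$, and any output satisfies $\|\nabla f(x)\|\le1$.

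At every step that does not output,

$$\langle\nabla f(x),u\rangle\ge\tfrac78\cdot\tfrac78-\tfrac18>\tfrac12.$$

By smoothness, the step decreases $f$ by at least $1/4-1/8=1/8$. There are thus at most $1+8T/\tau$ periods.

We have $\|\nabla f(0)\|\le\sqrt{2T}$, so $\nabla f_2(0)$ lies within distance $2\sqrt{2T}$ of $-\nabla f_1(0)$. By Lemma 6, the first transmission costs $O(d\log(2+T))$ bits.

Every later gradient lies within distance $\tau+1$ of the value already transmitted for the previous starting point. A period therefore costs at most

$$Cd\big((8\tau)^d\log(2\tau)+\tau\big)\le(C_2\tau)^d$$

bits, for an absolute constant $C_2$. If $\tau=1$, then $\mathcal N=\{0\}$ and a period costs only $O(d)$ bits.

Taking $\tau=1$ proves $\mathrm{Bits}\le CdT$. Splitting long messages, with one-bit acknowledgements in between, gives $O(T(1+d/B))$ rounds. This is the claimed bound when $B^{1/d}\le2C_2$.

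Otherwise, take $\tau=\lfloor B^{1/d}/C_2\rfloor$. Each period then uses two rounds, and the total is $O(1+TB^{-1/d}+dT/B)$. ∎
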